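# Near-Optimal Gradient-free Online Resource Allocation with Separable Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—A device in a dynamic network spreads its resources over $S$ bands and learns a single number per slot, its total loss. We determine, up to logarithmic factors, how the regret scales with $S$ when this loss is bounded and is a sum of convex Lipschitz band losses. These may have unknown shapes and vary arbitrarily over time. With one power variable per band and any compact convex constraint set, we obtain regret $\tilde O(S\sqrt T)$ over $T$ slots, with high probability and against adaptive environments. A lower bound of order $\min\{T,S\sqrt T\}$ holds under a sum-power budget. With $n$ variables per band, coupled only through the band powers, the regret is $\tilde O(Sn^{3/2}\sqrt T)$, a factor $\sqrt S$ below the best bound for general convex losses. The general algorithm takes exponential time. For scalar bands, a sum-power budget, bounded feedback and oblivious environments, a polynomial-time version attains $\tilde O(S\sqrt T)$ in expectation.

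**Index Terms**—Arbitrarily varying networks, online optimization, scalar feedback, separable losses, minimax regret

## I. INTRODUCTION

Mobile devices must allocate power over channels that change faster than they can be reported. Online learning addresses this without any statistical model, but its standard algorithms need a gradient, that is, a vector or a matrix, in every slot [2]. The question is how much is lost when this report shrinks to a scalar.

Marcastel, Belmega, Mertikopoulos and Fijalkow [1] combined exponential learning with the one-point gradient estimator of [3]. They gave a regret bound of order $T^{3/4}$, identified the feasibility of the exploratory transmissions as a central obstacle, and observed numerically that learning slows as bands are added. Related results concern static multi-antenna (MIMO) channels [4], stochastic channels observed band by band [5], and a fixed smooth additive objective [6]. They do not determine the cost of an extra band in an arbitrarily varying network.

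For general convex losses in dimension $d$, regret of order $\sqrt T$ is attainable [7], [8]. The best known bound is $\tilde O(d^{3/2}\sqrt T)$, due to Bakhtiari, Jamieson, Lattimore and Ratliff [9]. The linear-bandit rate $d\sqrt T$ [11] is out of reach for this class: with noisy feedback and long horizons, Rajaraman and Han [10] prove a lower bound of order $d^{4/3}\sqrt T$.

Throughput, energy and congestion objectives have more structure, since they are sums over bands. The constraints make this structure hard to use. The powers cannot in general be perturbed independently, so the contributions of the bands cannot be separated in the feedback.

We show that they need not be separated. For bounded sums of convex Lipschitz band losses, we prove the following.

- If band $s$ has $n_s$ variables and the bands are coupled by any convex constraint on their powers, the regret is $\tilde O\big((dT\sum_s n_s^2)^{1/2}\big)$, where $d$ is the dimension of the feasible set. The Lipschitz constant enters only logarithmically, and one feedback bit per slot is enough (Theorem 1 and Corollary 1).
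- For scalar bands under a sum-power budget, the minimax regret against benchmarks with $m$ constant pieces, $m$ known, is $\min\{T,S\sqrt{mT}\}$ up to logarithmic factors (Corollary 1 and Theorem 2).
- In that setting, for $m=1$, bounded feedback and oblivious losses, this rate is attained in expectation in polynomial time (Theorem 3).

For a single band our bound is the rate of [9], and we claim no novelty for that case. The contribution is the joint treatment of many coupled bands. Its main tool is a random step along a feasible segment, whose law turns every bounded function of a band power into a nearly finite-dimensional one.

## II. ONLINE OPTIMIZATION PROBLEM AND FRAMEWORK

In band $s$, the device chooses $x^s=(p^s,z^s)\in\mathbb R\times\mathbb R^{n_s-1}$. Here $p^s$ is the power and $z^s$ collects any other parameters. The band is *scalar* if $n_s=1$. Norms are Euclidean, and $C,C_0,C_1$ denote absolute constants.

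**(A1) Constraints.** For known compact convex sets $\mathcal X^s$ and $\mathcal P$, every transmission must lie in
$$\mathcal X=\{x:\ x^s\in\mathcal X^s\ \ \forall s,\quad (p^1,\dots,p^S)\in\mathcal P\},\qquad d=\dim\mathcal X\ge1 .$$

**(A2) Losses.** The loss $L_t(x)=\sum_s L_t^s(x^s)$ takes values in $[0,1]$ on $\mathcal X$. Each $L_t^s$ is convex on $\mathcal X^s$, and its Lipschitz constant times the diameter of $\mathcal X^s$ is at most a known $G\ge1$. The loss $L_t$ may depend on everything before slot $t$. The environment is *oblivious* if all losses are fixed in advance.

**(A3) Feedback.** After using $x(t)$, the device receives one number $\hat L_t$. Given the past, $L_t$ and the device's current random draws, $\hat L_t$ has mean $L_t(x(t))$ and variance at most $1$.

Assumption (A3) covers the exact loss, a noisy measurement, and a bit equal to one with probability $L_t(x(t))$. The model includes the following examples.

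- Multi-carrier links with arbitrary concave rate curves have $n_s=1$.
- In MIMO–OFDM with $M$ transmit antennas, $p^s$ and $z^s$ are the trace and traceless part of a covariance matrix, so $n_s=M^2$.
- Routing costs $\sum_s L_t^s(\langle a_s,u\rangle)$ with known $a_s$ are obtained by taking $\mathcal P$ to be the image of the set of flows $u$.

For $1\le m\le T$, we study the cumulative regret
$$\mathrm{Reg}_m(T)=\sum_{t=1}^T L_t(x(t))-\min_{y(\cdot)}\sum_{t=1}^T L_t(y(t)),$$
where $y(\cdot)$ ranges over feasible sequences with at most $m$ constant pieces. The criterion in [1] is $\mathrm{Reg}_1(T)/T$. Set
$$\bar n=\sum_s n_s,\qquad D=\sum_s n_s^2,\qquad k=\lceil4\log_2(5G\bar nT)\rceil,\qquad \varepsilon=2^{-k}.\tag{1}$$
The notation $\tilde O$ hides powers of $k$ and of the logarithm of the inverse failure probability.

After rescaling each band, we may assume that $\mathcal X^s$ has diameter at most $1$ and that $L_t^s$ is $G$-Lipschitz. In the analysis, we extend $L_t^s$ to a convex $G$-Lipschitz function on $\mathbb R^{n_s}$ by infimal convolution with $G\|\cdot\|$.

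## III. ONE-POINT LOSS ESTIMATION

We use one feasible transmission to score many candidate allocations at once. The powers are explored jointly, and the remaining parameters are then explored band by band.

### A. Exploring the powers

Following the one-dimensional kernel of Bubeck, Eldan and Lee [7], we move from the average candidate toward a random candidate by a random fraction $\Lambda$. We choose
$$\Lambda=\exp\big(-(U_1+\dots+U_k)/k\big),\tag{2}$$
where the $U_j$ are independent and uniform on $[0,1]$. The density $\chi$ of $\log\Lambda$ is supported on $[-1,0]$ and bounded by $k$. Also, $\bar\Lambda=\mathbb E\Lambda\ge e^{-1/2}>1/2$.

Partition $[-5k/6,0]\supset[\log\varepsilon,0]$ into $5k$ intervals of length $1/6$. Let $\mathcal E$ be the $5k^2$-dimensional space of functions that are polynomials of degree less than $k$ on each interval.

**Lemma 1.** *For every measurable $h:\mathbb R\to[-1,1]$, the function $\psi(b)=\mathbb E\,h(b+\log\Lambda)$ is uniformly within $\varepsilon$ of an element of $\mathcal E$ on $[\log\varepsilon,0]$.*

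*Proof.* The derivative of $b\mapsto\mathbb E\,h(b-U_1/k)$ is $k[h(b)-h(b-1/k)]$ almost everywhere. Iterating shows that $\psi^{(k-1)}$ is $(2k)^k$-Lipschitz. Taylor expansion at the midpoint of each interval therefore has error at most $(2k)^k12^{-k}/k!\le(e/6)^k\le\varepsilon$. ∎

The lemma requires no regularity of $h$. We will apply it to the expected loss of the whole inner exploration of a band.

### B. Exploring inside a band

The next lemma combines outlier removal in the style of Dunagan and Vempala [14] with the Gaussian quadratic surrogate of [12], [13].

**Lemma 2.** *Let $y_i\in\mathbb R^n$ be finitely many points in a set of diameter at most $1$, with probabilities $\nu_i>0$. There are jointly distributed random variables $X\in\mathbb R^n$ and $w_i\in\mathbb R$, and numbers $v_i\ge1$, such that:*

1. *$\mathbb Ew_i=0$, and $\sum_i\nu_iw_i=0$ surely;*
2. *$\mathbb Ew_i^2\le v_i$ and $\sum_i\nu_iv_i\le C_1n^2k^3$;*
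3. *$\mathbb EX=\sum_i\nu_iy_i$ and $\mathbb E\operatorname{dist}(X,\operatorname{conv}\{y_i\})^2\le\varepsilon^2$;*
4. *for every convex $1$-Lipschitz $f:\mathbb R^n\to\mathbb R$,*
$$\mathbb E[(1+w_i)f(X)]\le f(y_i)+10nk\varepsilon\sqrt{v_i}.$$

*Proof.* Put $r=2\sqrt{nk}$, $\tau=\sqrt{2k}$ and $\rho=1/(16r\tau)$. Note that $\rho\sqrt n\le1/32$.

*Step 1: groups.* For a set $A$ of indices with weighted mean $\bar y_A$, let
$$\Sigma_A=\varepsilon^2I+\sum_{i\in A}\nu_i(y_i-\bar y_A)(y_i-\bar y_A)^\top,$$
with $\Sigma_\emptyset=\varepsilon^2I$. Choose $A$ to minimize $\log\det\Sigma_A-r^2\nu(A)$, breaking ties in a fixed order. Comparison with the full index set gives
$$r^2(1-\nu(A))\le n\log(1+\varepsilon^{-2})\le2nk,$$
so $\nu(A)\ge1/2$.

For $i\in A$, we have $\Sigma_{A\setminus i}\preceq\Sigma_A-\nu_i(y_i-\bar y_A)(y_i-\bar y_A)^\top$. Removing $i$ thus lowers the log-determinant by at least $\nu_i\|\Sigma_A^{-1/2}(y_i-\bar y_A)\|^2$. By minimality, $\|\Sigma_A^{-1/2}(y_i-\bar y_A)\|\le r$.

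Let $\mathrm{Cov}_A$ be the covariance of $\nu$ conditioned on $A$. Then $\Sigma=\Sigma_A/\nu(A)$ satisfies
$$\Sigma=\mathrm{Cov}_A+\varepsilon_A^2I,\qquad \varepsilon\le\varepsilon_A\le\sqrt2\,\varepsilon,\qquad \|\Sigma^{-1/2}(y_i-\bar y_A)\|\le r\quad(i\in A).\tag{3}$$
Remove $A$, renormalize and repeat, stopping after $2k$ steps or when no index remains. We obtain at most $2k$ *regular* groups, each with its own $\Sigma$ satisfying (3). There may also be a *residual* group, of original mass at most $\varepsilon^2$. From now on, $\nu$ denotes the original probabilities.

*Step 2: construction.* In a regular group $A$, write $\mathrm{Av}$ for the average under $\nu$ conditioned on $A$, and set
$$\zeta_i=\rho^{-1}\Sigma^{-1/2}(y_i-\bar y_A),\qquad B_i=2\rho^2\big(\zeta_i\zeta_i^\top-\mathrm{Av}\,\zeta\zeta^\top\big),$$
$$q_i(\xi)=\langle\zeta_i,\xi\rangle+\xi^\top B_i\xi-\operatorname{tr}B_i .$$
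In the residual group, set $q_i=0$.

Draw a group $A^*$ according to its mass and, independently, $\xi\sim\mathcal N(0,I)$. Let $X=\bar y_{A^*}+\rho\Sigma^{1/2}\xi$ if $A^*$ is regular, and $X=\bar y_{A^*}$ otherwise. For $i\in A$, define
$$w_i=\frac{\mathbf 1\{A^*=A\}}{\nu(A)}(1+q_i(\xi))-1,\qquad v_i=\frac{1+\mathbb Eq_i^2}{\nu(A)}.$$
Since $\mathbb Eq_i=0$ and $\mathrm{Av}\,q(\xi)=0$, item 1 holds and $\mathbb Ew_i^2=v_i-1$.

In a regular group, $\mathbb Eq_i^2=\|\zeta_i\|^2+2\|B_i\|_F^2$. By (3),
$$\mathrm{Av}\|\zeta\|^2\le n/\rho^2,\qquad \mathrm{Av}\|B\|_F^2\le4\rho^4\,\mathrm{Av}\|\zeta\|^4\le4\rho^2r^2\,\mathrm{Av}\|\zeta\|^2 .$$
Each group therefore contributes at most $1+2n/\rho^2=1+4096n^2k^2$ to $\sum_i\nu_iv_i$. This proves item 2.

*Step 3: distance to the hull.* The formula for $\mathbb EX$ is immediate, and $X$ lies in the hull when $A^*$ is residual.

Given a regular $A^*=A$, put $\beta_i=\rho^2\langle\zeta_i,\xi\rangle$. Then $\mathrm{Av}\,\beta=0$ and
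$$\mathrm{Av}[(1+\beta)y]=X-\rho\varepsilon_A^2\Sigma^{-1/2}\xi .$$
The last term has $L^2$ norm at most $\rho\varepsilon_A\sqrt n\le\varepsilon/2$. The point $X'=\mathrm{Av}[(1+\beta)^+y]/\mathrm{Av}(1+\beta)^+$ lies in the hull, and
$$\big\|\mathrm{Av}[(1+\beta)y]-X'\big\|=\big\|\mathrm{Av}[(1+\beta)^-(y-X')]\big\|\le\mathrm{Av}(1+\beta)^- .$$
Each $\beta_i$ is a centered Gaussian with standard deviation at most $1/(16\tau)$. Hence
$$\mathbb E[((1+\beta_i)^-)^2]\le(\mathbb E\beta_i^4)^{1/2}\,\mathbb P(\beta_i<-1)^{1/2}\le e^{-64\tau^2}\le\varepsilon^2/4 .$$
Item 3 follows from the triangle inequality in $L^2$.

*Step 4: the surrogate.* For residual $i$, the left side of item 4 is $f(\bar y_A)\le f(y_i)+1$. This suffices because $\varepsilon\sqrt{v_i}\ge1$.

For regular $i$, write $\zeta=\zeta_i$ and define
$$g(u)=f(\bar y_A+\rho\Sigma^{1/2}u),\qquad F(u)=\mathbb Eg(u+\xi),\qquad H=\nabla^2F .$$
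The function $g$ is convex and $1$-Lipschitz. Gaussian integration by parts gives $H(u)=\mathbb E[\nabla g(u+\xi)\xi^\top]$, so $0\preceq H\preceq I$. It also gives
$$\begin{aligned}\mathbb E[(1+w_i)f(X)]={}&F(0)+\langle\nabla F(0),\zeta\rangle+2\rho^2\zeta^\top H(0)\zeta-2\operatorname{tr}H(0)\\&+2\varepsilon_A^2\operatorname{tr}(\Sigma^{-1}H(0)).\end{aligned}\tag{4}$$
Since $\nabla g=\rho\Sigma^{1/2}\nabla f$, the last term is at most $2\rho\varepsilon_A\sqrt n\le\varepsilon$.

Let $\varphi$ be the standard Gaussian density, $e$ a unit vector and $0\le a\le1/(2\tau)$. Considering separately the cases $\langle e,x\rangle\ge-\tau$ and $\langle e,x\rangle<-\tau$ shows that
$$\varphi(x)\le2\varphi(x-ae)+\varepsilon\varphi(x+\tau e).$$
Therefore $u\mapsto2F(u+ae)+\varepsilon F(u-\tau e)-F(u)$ is a nonnegative mixture of translates of $g$, and is convex. Consequently,
$$H(u)\preceq2H(u')+\varepsilon I\qquad\text{whenever }\|u-u'\|\le1/(2\tau).\tag{5}$$

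Take $u=8\rho^2\zeta$, so that $\|u\|\le8\rho r=1/(2\tau)$. Averaging the tangent inequality for $g$ at $u+\xi$ yields
$$g(\zeta)\ge F(u)+\langle\nabla F(u),\zeta-u\rangle-\operatorname{tr}H(u).$$
Use $F(u)\ge F(0)+\langle\nabla F(0),u\rangle$ and $1-8\rho^2\ge1/2$, followed by (5):
$$\begin{aligned}g(\zeta)&\ge F(0)+\langle\nabla F(0),\zeta\rangle+4\rho^2\int_0^1\zeta^\top H(au)\zeta\,da-\operatorname{tr}H(u)\\&\ge F(0)+\langle\nabla F(0),\zeta\rangle+2\rho^2\zeta^\top H(0)\zeta-2\operatorname{tr}H(0)-(2r^2+n)\varepsilon .\end{aligned}$$
As $g(\zeta)=f(y_i)$ and $2r^2+n+1\le10nk$, comparison with (4) proves item 4. ∎

### C. A feasible estimator for all bands

Let $\Delta_s$ be the length of the range of $p^s$ over $\mathcal X$. Let $x^\circ$ be the average of $2S$ feasible points attaining the endpoints of these ranges. We *shrink* a feasible point $y$ by replacing it with $(1-1/T)y+x^\circ/T$. This raises its loss by at most $1/T$, and places its power in band $s$ at least $\Delta_s/(2ST)$ from both endpoints.

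Fix shrunk candidates $y_1,\dots,y_N$ with powers $p_i^s$ and probabilities $\pi_i>0$. Let $\mu=\sum_i\pi_iy_i$, with powers $\bar p^s$.

*Features.* Give a power $p$ in band $s$ the label
$$(\sigma,b)=\begin{cases}(0,0),&|p-\bar p^s|\le\varepsilon\Delta_s,\\ \big(\operatorname{sign}(p-\bar p^s),\ \log(|p-\bar p^s|/\Delta_s)\big),&\text{otherwise.}\end{cases}$$
Write $(\sigma_i^s,b_i^s)$ for the label of $p_i^s$.

Let $\mathcal E^s$ consist of the functions of $p$ that are constant on $\{\sigma=0\}$ and that, for each $\sigma=\pm1$, belong to $\mathcal E$ as functions of $b$. This space contains the constants and has dimension at most $11k^2$. Let $\phi_i$ list, for all $s$, the values at $p_i^s$ of a basis of $\mathcal E^s$. Put $\Psi=\sum_i\pi_i\phi_i\phi_i^\top$, with pseudoinverse $\Psi^+$.

*First stage.* Draw $J\sim\pi$ and, independently, $\Lambda$. The transmitted powers $P^s$ are those of the feasible point $\mu+\Lambda(y_J-\mu)$.

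Band $s$ receives the *tag* $\gamma^s=(\sigma_J^s,\ b_J^s+\log\Lambda)$. Its conditional density given $J=i$ and its marginal density are
$$\kappa_i^s(\sigma,c)=\mathbf 1\{\sigma=\sigma_i^s\}\chi(c-b_i^s),\qquad\bar\kappa^s=\sum_i\pi_i\kappa_i^s .$$
Integrals over tags use counting measure times Lebesgue measure on $\{-1,0,1\}\times[-k-1,0]$. Terms with $\kappa_i^s=0$ are taken to be zero.

*Second stage.* In each band, given its tag $\gamma=(\sigma,c)$, apply Lemma 2 to
$$\nu_i^s(\gamma)=\frac{\pi_i\kappa_i^s(\gamma)}{\bar\kappa^s(\gamma)},\qquad y_i^s(\gamma)=\mu^s+e^{c-b_i^s}(y_i^s-\mu^s)\in\mathcal X^s,$$
keeping the indices of positive probability. Use independent randomness across bands, and call the outputs $X^s$, $w_i^s$ and $v_i^s(\gamma)$. Transmit $x^s$, the projection of $X^s$ onto the nonempty slice of $\mathcal X^s$ with power $P^s$. By (A1), $x\in\mathcal X$.

The score of candidate $i$ is the feedback multiplied by
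$$W_i=\phi_i^\top\Psi^+\phi_J+\sum_s\frac{\kappa_i^s(\gamma^s)}{\bar\kappa^s(\gamma^s)}\,w_i^s .\tag{6}$$
The first term, denoted $W_i^0$, is the regression weight used in linear bandits [11]. We also define the known quantity
$$V_i=\phi_i^\top\Psi^+\phi_i+\sum_s\int\frac{(\kappa_i^s)^2}{\bar\kappa^s}\,v_i^s\ \ge1 .\tag{7}$$

**Proposition 1.** *We have $\sum_i\pi_iW_i=1$, $\mathbb EW_i^2\le V_i$ and $\sum_i\pi_iV_i\le V:=C_0k^5D$. Every loss $L$ satisfying (A2) obeys*
$$\mathbb E[L(x)W_i]\le(1-\bar\Lambda)\,\mathbb EL(x)+\bar\Lambda L(y_i)+\sqrt{V_i}/T .\tag{8}$$

*Proof.* *Moments.* Every $\phi_i$ lies in the range of $\Psi$, and some vector $e$ satisfies $\langle e,\phi_i\rangle=1$ for all $i$. Thus $\sum_i\pi_iW_i^0=e^\top\Psi\Psi^+\phi_J=1$. The other terms of (6) have zero $\pi$-average, by item 1 of Lemma 2.

Given $(J,\Lambda)$, the $w_i^s$ are centered and independent across bands. The terms of (6) are therefore orthogonal, which gives $\mathbb EW_i^2\le V_i$. Moreover,
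$$\sum_i\pi_iV_i=\operatorname{rank}\Psi+\sum_s\int\sum_i\nu_i^s\kappa_i^sv_i^s\le11k^2S+3(k+1)k\cdot C_1k^3D\le C_0k^5D .$$

*Projection error.* If the tag has $\sigma\ne0$, all the points $y_i^s(\gamma^s)$ have power $P^s$. Their hull then lies in the slice.

If $\sigma=0$, every point of their hull has power within $2\varepsilon\Delta_s$ of $P^s$, and at least $\Delta_s/(2ST)$ from both endpoints. Moving it a fraction at most $4ST\varepsilon$ toward a point attaining the appropriate endpoint puts it in the slice. No move is needed when $\Delta_s=0$.

Item 3 of Lemma 2 now gives $\|x^s-X^s\|_{L^2}\le5ST\varepsilon$. Hence $\tilde L=\sum_sL^s(X^s)$ satisfies
$$\|L(x)-\tilde L\|_{L^2}\le\alpha:=5GS^2T\varepsilon .\tag{9}$$

*Regression term.* Let $h^s(\gamma)=\mathbb E[L^s(X^s)\mid\gamma^s=\gamma]$, and set it to $L^s(\mu^s)$ where $\bar\kappa^s=0$. Then $|h^s-L^s(\mu^s)|\le2G$. The second stage in band $s$ generates $X^s$ from the tag alone, so
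$$h_i:=\mathbb E[\tilde L\mid J=i]=\sum_s\int\kappa_i^sh^s=\sum_s\mathbb E\,h^s(\sigma_i^s,\ b_i^s+\log\Lambda).$$
Apply Lemma 1 to each band and each sign. It provides a vector $\theta$ with $|h_i-\langle\theta,\phi_i\rangle|\le2GS\varepsilon$ for all $i$. Since $\mathbb E[\langle\theta,\phi_J\rangle W_i^0]=\langle\theta,\phi_i\rangle$, we get
$$\mathbb E[\tilde LW_i^0]=\mathbb E[h_JW_i^0]\le h_i+2GS\varepsilon(1+\sqrt{V_i}).\tag{10}$$

*Band terms.* By conditional independence, only $L^s(X^s)$ contributes when $\tilde L$ is multiplied by the $s$-th summand of (6). The expectation of this product is $\int\kappa_i^s\,\mathbb E[L^s(X^s)w_i^s\mid\gamma^s=\gamma]$. Adding these terms to $h_i$ and applying item 4 of Lemma 2 gives
$$h_i+\mathbb E[\tilde L(W_i-W_i^0)]\le\sum_s\int\kappa_i^s\Big(L^s(y_i^s(\gamma))+10Gn_sk\varepsilon\sqrt{v_i^s}\Big).$$
By Cauchy–Schwarz, $\int\kappa_i^s\sqrt{v_i^s}\le\sqrt{V_i}$. By convexity,
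$$\sum_s\int\kappa_i^sL^s(y_i^s(\gamma))=\mathbb EL(\mu+\Lambda(y_i-\mu))\le(1-\bar\Lambda)L(\mu)+\bar\Lambda L(y_i).\tag{11}$$
Item 3 implies $\mathbb EX^s=\mu^s$. Jensen's inequality and (9) then give $L(\mu)\le\mathbb E\tilde L\le\mathbb EL(x)+\alpha$.

Finally, replacing $\tilde L$ by $L(x)$ in $\mathbb E[\tilde LW_i]$ costs at most $\alpha\sqrt{V_i}$. The total error is at most
$$(2\alpha+4GS\varepsilon+10G\bar nk\varepsilon)\sqrt{V_i}\le24G\bar n^2T\,k2^{-k}\sqrt{V_i}\le\sqrt{V_i}/T,$$
where we used $k2^{-k}\le2^{-k/2}$ and (1). ∎

## IV. SCALAR-FEEDBACK ONLINE ALGORITHM

Consider $N$ benchmark *policies*. Policy $i$ announces a feasible allocation $y_i(t)$ before slot $t$, possibly using the past or side information.

The scores from Section III are signed and unbounded. We therefore modify exponential learning with a soft truncation in the spirit of Catoni [16], and with a variance bonus in the spirit of [15].

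---

**Algo. 1** Two-stage Online Exponential Learning

**Parameters:** $\delta\in(0,1)$; $\eta=\sqrt{\log(3N/\delta)/(VT)}$.

**Initialization:** $\omega_i\leftarrow1$ for all $i$.

**For** $t=1,\dots,T$:

1. Shrink the announced allocations and set $\pi_i\propto\omega_i$.
2. Draw $x(t)$ as in Section III-C, and compute (6) and (7).
3. Transmit with $x(t)$ and receive $\hat L_t$.
4. Set $Z_i=\eta\hat L_tW_i$ and $c_i=\sqrt{1+2\eta^2V_i}$.
5. Multiply $\omega_i$ by $\Phi_i=c_i\,e^{-\operatorname{arsinh}Z_i}=c_i\big(\sqrt{1+Z_i^2}-Z_i\big)$.

---

**Theorem 1.** *Under (A1)–(A3), all transmissions of Algo. 1 are feasible. With probability at least $1-\delta$, simultaneously for all $i\le N$,*
$$\sum_{t=1}^T\big[L_t(x(t))-L_t(y_i(t))\big]\le Ck^{5/2}\sqrt{DT\log(3N/\delta)} .$$

*Proof.* Shrinking costs at most $1$ in total, so assume that the policies are already shrunk. Let $\mathbb E_t$ denote expectation given the past, $L_t$ and the current announcements. Write
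$$\bar L_t=\mathbb E_tL_t(x(t)),\qquad u_{t,i}=(1-\bar\Lambda)\bar L_t+\bar\Lambda L_t(y_i(t))\ge0 .$$

By (A2) and (A3), $\mathbb E_tZ_i^2\le c_i^2-1$. Hence $\mathbb E_t\sqrt{1+Z_i^2}\le c_i$ and $|\mathbb E_tZ_i|\le c_i$. It follows that
$$\mathbb E_t\Phi_i\le c_i^2-\mathbb E_tZ_i+(c_i-1)c_i\le1+4\eta^2V_i-\mathbb E_tZ_i .$$
Averaging over $i$ and using Proposition 1,
$$\mathbb E_t\sum_i\pi_i\Phi_i\le\exp(4\eta^2V-\eta\bar L_t).\tag{12}$$
Next, $\Phi_i^{-1}=(\sqrt{1+Z_i^2}+Z_i)/c_i$ and $c_i\ge\max\{1,\eta\sqrt{V_i}\}$. Thus (8) gives
$$\mathbb E_t\Phi_i^{-1}\le1+\mathbb E_tZ_i/c_i\le\exp(\eta u_{t,i}+1/T).\tag{13}$$

Apply Markov's inequality to the nonnegative supermartingales defined by (12) and (13). With probability at least $1-2\delta/3$, the final weights satisfy
$$\log\sum_j\omega_j\le4\eta^2VT-\eta\sum_t\bar L_t+\log\frac{3N}\delta,$$
$$-\log\omega_i\le\eta\sum_tu_{t,i}+1+\log\frac{3N}\delta\qquad\text{for all }i .$$
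The two left sides have a nonnegative sum. Therefore
$$\eta\bar\Lambda\sum_t\big[\bar L_t-L_t(y_i(t))\big]\le7\log(3N/\delta).$$
By the Azuma–Hoeffding inequality, $\sum_t[L_t(x(t))-\bar L_t]\le\sqrt{2T\log(3/\delta)}$ with probability at least $1-\delta/3$. Substituting $\eta$ and $\bar\Lambda>1/2$ completes the proof. ∎

**Corollary 1.** *Under (A1)–(A3), for any given $m$ and $\delta$, a suitable set of policies ensures with probability at least $1-\delta$ that*
$$\mathrm{Reg}_m(T)\le Ck^{5/2}\sqrt{DT\,\big(mdk+\log(1/\delta)\big)} .\tag{14}$$
*If $n_s\le n$ for all $s$, this is $\tilde O(Sn^{3/2}\sqrt{mT})$.*

*Proof.* By John's theorem, the affine hull of $\mathcal X$ has coordinates in which $B\subset\mathcal X\subset dB$, with $B$ the unit ball. A maximal $1/T$-separated subset of $\mathcal X$ has at most $(3dT)^d$ points.

For every $y\in\mathcal X$, this net contains a point $(1-1/T)y+u/T$ with $u\in B\subset\mathcal X$. Under every loss, that point costs at most $1/T$ more than $y$. Apply Theorem 1 to the sequences of net points with at most $m$ pieces, of which there are at most $[T(3dT)^d]^m$. The last claim follows from $D\le Sn^2$ and $d\le Sn$. ∎

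*Rate requirements.* The loss in [1] is $P(x)+\lambda[R_{\min}-R_t(x)]^+$, where $P$ is the total power and $R_t$ is the sum rate. This per-slot penalty is not separable. Theorem 1 covers it only by merging all bands into one, which gives $\tilde O(S^{3/2}\sqrt T)$. Linear scaling in $S$ is recovered, against the same benchmark as in [1], if the device may make up a rate shortfall in other slots.

**Corollary 2.** *Assume (A1), that $P$ and $1-R_t$ satisfy (A2), and that $R_{\min}\in[0,1]$ and $\lambda>0$. Suppose that $R_t(x(t))$ is fed back exactly. Let $\mathcal B$ be the right side of (14) for $m=1$. There is an algorithm such that, with probability at least $1-\delta$,*
$$\sum_tP(x(t))+\lambda\Big[\sum_t\big(R_{\min}-R_t(x(t))\big)\Big]^+\le\min_{y\in\mathcal X}\sum_t\Big(P(y)+\lambda[R_{\min}-R_t(y)]^+\Big)+(1+\lambda)\mathcal B+\lambda\sqrt T .$$

*Proof.* Let $g_t=R_{\min}-R_t(x(t))$. Projected gradient ascent on $[0,\lambda]$ with step $\lambda/\sqrt T$ [19] produces multipliers $\lambda_t$, determined by the past, such that
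$$\sum_t\lambda_tg_t\ge\lambda\Big[\sum_tg_t\Big]^+-\lambda\sqrt T .$$
Apply Corollary 1 to the losses $[P+\lambda_t(1-R_t)]/(1+\lambda)$. Conclude with $\lambda_t(R_{\min}-R_t(y))\le\lambda[R_{\min}-R_t(y)]^+$. ∎

## V. OPTIMALITY AND COMPLEXITY

In this section the bands are scalar, and the feasible set is that of [1] with a unit budget:
$$\mathcal X=\mathcal P=\Big\{p\ge0:\ \sum_sp^s\le1\Big\}.\tag{15}$$

### A. A matching lower bound

We embed the classical hypercube construction for linear bandits [11] into (15), using utilities that saturate.

**Theorem 2.** *Let $S\ge2$ and $1\le m\le T$. For every algorithm on (15), even with exact feedback, some oblivious sequence satisfying (A2) with $G=1$ forces*
$$\mathbb E\,\mathrm{Reg}_m(T)\ge\min\{T,S\sqrt{mT}\}/320 .$$

*Proof.* First take $m=1$. Put
$$\ell=\lfloor S/2\rfloor,\qquad q^s=\min\{p^s,1/\ell\},\qquad\Delta=\min\{1/2,\ \ell/(4\pi\sqrt T)\}.$$
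Draw independent uniform signs $\theta_1,\dots,\theta_\ell$. Call band $2j$ *good* if $\theta_j=1$, and band $2j-1$ good otherwise. Let
$$L_t(p)=\xi_t+\Delta\Big(1-\sum_{s\text{ good}}q^s\Big),$$
where the offsets $\xi_t$ are independent with density $4\sin^2(2\pi z)$ on $[0,1/2]$. These losses satisfy (A2). The allocation that spreads the budget equally over the good bands has loss $\xi_t$.

Since $\sum_sq^s\le1$,
$$\mathrm{Reg}_1(T)\ge\frac{\Delta T}{2\ell}\sum_{j=1}^\ell(1-\theta_jA_j),\qquad A_j=\frac\ell T\sum_t\big(q^{2j}(t)-q^{2j-1}(t)\big)\in[-1,1].$$

Flipping $\theta_j$ shifts the feedback at any allocation by at most $\Delta/\ell$. The square root of the offset density has a derivative of squared $L^2$ norm $4\pi^2$. The Hellinger affinity of the two conditional feedback laws is thus at least $1-2\pi^2\Delta^2/\ell^2$ in each slot.

Fix the algorithm's randomness and the other signs, and integrate successively from the last slot. The two histories have affinity at least $1-2\pi^2T\Delta^2/\ell^2$, and hence total variation distance at most $2\pi\Delta\sqrt T/\ell\le1/2$. Therefore $\mathbb E[\theta_jA_j]\le1/2$, and
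$$\mathbb E\,\mathrm{Reg}_1(T)\ge\Delta T/4\ge\min\{T,S\sqrt T\}/160 .$$

For general $m$, concatenate $m$ independent instances of length $\lfloor T/m\rfloor\ge T/(2m)$, followed by zero losses. Some realization of the loss sequence attains at least the average regret. ∎

Corollary 1 with $\delta=1/T$, together with the trivial bound $T$, matches this up to logarithmic factors. The hard losses depend only on the powers. The dependence on $S$, $m$ and $T$ is therefore also optimal, up to logarithmic factors, for the class (A2) on the sum-power MIMO–OFDM set with a fixed number of antennas.

### B. A polynomial-time version

Algo. 1 maintains a weight for every point of a net, which takes exponential time. On (15), the weights can be made to factorize over bands. To do so, we replace the truncation and bonus by forced exploration, as in [17].

**Theorem 3.** *On (15), assume (A2) and (A3), with oblivious losses and feedback in $[0,1]$. There is an algorithm using $\mathrm{poly}(S,T,k)$ real-arithmetic operations per slot such that $\mathbb E\,\mathrm{Reg}_1(T)\le Ck^{5/2}S\sqrt T$.*

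*Proof.* Take as candidates the $N\le(ST+1)^S$ feasible points whose coordinates are multiples of $1/(ST)$. For feasible $p$, rounding $(1-1/T)p$ upward gives a candidate $(1-1/T)p+u/T$ with $u\in\mathcal P$. Discretization thus costs at most $1$. In each slot, define $\mu$, $\mathcal E^s$ and $\phi_i$ from the current distribution $\pi$, without shrinking.

*Exploration.* We use the following form of the Kiefer–Wolfowitz theorem [18]. For a function space of dimension at most $r$ on a finite set, one can compute in polynomial time a distribution $q$ such that $\max g^2\le2r\,\mathbb E_qg^2$ for every $g$ in the space.

Put $r=11k^2$ and $j_*=\lfloor\log_2S\rfloor$. For $0\le j\le j_*$, let $q_{s,j}$ be such a distribution for $\mathcal E^s$ on the grid points of $[0,2^{-j}]$. Under $\nu_j$, choose $2^j$ bands uniformly, draw their powers independently from $q_{s,j}$, and set the other powers to zero. Let $\nu$ be the uniform mixture of the $\nu_j$ and the point mass at $0$.

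Let $g=\sum_sg^s$ with $g^s\in\mathcal E^s$. Conditioning on the chosen bands gives
$$\mathbb E_{\nu_j}g^2\ge\frac{2^j}S\sum_s\operatorname{Var}_{q_{s,j}}g^s .$$
Also, $|g^s(p^s)-g^s(0)|^2\le8r\operatorname{Var}_{q_{s,j}}g^s$ at grid points $p^s\le2^{-j}$.

Given a candidate $p$, assign each band to the largest $j\le j_*$ with $p^s\le2^{-j}$. At most $2^{j+1}$ bands are assigned to $j$. Their total contribution to $g(p)-g(0)$ therefore has square at most $16rS\,\mathbb E_{\nu_j}g^2$. Summing over $j$ with Cauchy–Schwarz,
$$g(p)^2\le D'\,\mathbb E_\nu g^2,\qquad D'=16rS(j_*+2)^2=O(Sk^4).\tag{16}$$

*Algorithm and regret.* Let $\beta=\sqrt{D'\log N/T}$ and $\eta=\beta/D'$. If $\beta>1/2$, the claim is trivial. Otherwise, draw $J$ from $\pi'=(1-\beta)\pi+\beta\nu$ and transmit $\mu+\Lambda(y_J-\mu)$. Starting from uniform weights, update
$$\pi_i\propto\pi_ie^{-\eta\hat h_i},\qquad\hat h_i=\hat L_t\,\phi_i^\top\Psi^+\phi_J,\qquad\Psi=\sum_i\pi_i'\phi_i\phi_i^\top .$$
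By (16), $\phi_i^\top\Psi^+\phi_i\le D'/\beta\le T$, so $|\eta\hat h_i|\le1$. Moreover, $\mathbb E_t\sum_i\pi_i\hat h_i^2\le2\operatorname{rank}\Psi\le2D'$.

Let $h_i=\mathbb E_\Lambda L_t(\mu+\Lambda(y_i-\mu))$. By Lemma 1, and by the Lipschitz bound when $\sigma=0$, $h_i$ is within $GS\varepsilon$ of a linear function of $\phi_i$. As in (10),
$$|\mathbb E_t\hat h_i-h_i|\le GS\varepsilon(1+\sqrt T)\le1/T .$$
The usual exponential-weights inequality, based on $e^{-z}\le1-z+z^2$ for $|z|\le1$, gives for every $i$
$$\mathbb E\sum_t\big(\langle\pi,h\rangle-h_i\big)\le\frac{\log N}\eta+2\eta D'T+2 .$$
Jensen's inequality gives $L_t(\mu)\le\langle\pi,h\rangle$. With the inequality in (11), this implies
$$\bar\Lambda\big(\langle\pi,h\rangle-L_t(y_i)\big)\le\langle\pi,h\rangle-h_i .$$
The expected loss in the slot is at most $\langle\pi,h\rangle+\beta$. The expected regret is therefore $O(\sqrt{D'T\log N})=O(k^{5/2}S\sqrt T)$.

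*Complexity.* Each score $\hat h_i$ is a sum of functions of individual band powers. Hence $\pi$ is always a product measure on the grid, conditioned on $\sum_sp^s\le1$. Dynamic programming over the $ST+1$ budget levels samples from $\pi$ and computes its one-band and two-band marginals. Together with the explicit marginals of $\nu$, these determine $\mu$ and $\Psi$. The remaining work is linear algebra in dimension at most $11k^2S$. ∎

## VI. CONCLUSIONS

For bounded separable convex losses, scalar feedback permits regret linear in the number of bands, up to logarithmic factors, under any convex coupling of the band powers. Under a sum-power budget, this dependence cannot be improved. The proof combines a random feasible step, which reduces the coupled variables to a linear bandit, with independent exploration inside each band.

We have not proved optimality of the dependence on the band dimensions or of the logarithmic factors. Polynomial-time implementation for general feasible sets, and constraints that couple several variables of each band, are left open.

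## REFERENCES

[1] A. Marcastel, E. V. Belmega, P. Mertikopoulos, and I. Fijalkow, "Gradient-free online resource allocation algorithms for dynamic wireless networks," in *IEEE SPAWC*, 2019.

[2] P. Mertikopoulos and E. V. Belmega, "Transmit without regrets: Online optimization in MIMO-OFDM cognitive radio systems," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 11, 2014.

[3] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *SODA*, 2005.

[4] O. Bilenne, P. Mertikopoulos, and E. V. Belmega, "Fast optimization with zeroth-order feedback in distributed, multi-user MIMO systems," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] Y. Gai and B. Krishnamachari, "Online learning algorithms for stochastic water-filling," arXiv:1109.2088, 2011.

[6] A. Akhavan and A. B. Tsybakov, "Gradient-free stochastic optimization for additive models," preprint, 2025.

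[7] S. Bubeck, R. Eldan, and Y. T. Lee, "Kernel-based methods for bandit convex optimization," *J. ACM*, vol. 68, no. 4, 2021.

[8] T. Lattimore, "Improved regret for zeroth-order adversarial bandit convex optimisation," *Math. Stat. Learn.*, vol. 2, 2020.

[9] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[10] N. Rajaraman and Y. Han, "The price of hidden curvature: Improved lower bounds for bandit convex optimization," arXiv:2607.18652, 2026.

[11] V. Dani, T. P. Hayes, and S. M. Kakade, "The price of bandit information for online optimization," in *NIPS*, 2007.

[12] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," in *COLT*, 2023.

[13] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," in *COLT*, 2024.

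[14] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, vol. 68, no. 2, 2004.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[16] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, no. 4, 2012.

[17] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," in *COLT*, 2012.

[18] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, no. 2, 1996.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.
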